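\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\IPC}{\mathsf{IPC}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\JT}{\mathsf{JT4}}
\newcommand{\LJCS}{\mathsf{LJ}_{\CS}}
\newcommand{\iJT}{\mathsf{iJT4}_{\CS}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Free}{\mathbb{F}_{\Sigma}}
\newcommand{\sat}[1]{\langle #1\rangle}
\newcommand{\low}[1]{\lfloor #1\rfloor}
\newcommand{\upp}[1]{\lceil #1\rceil}
\newcommand{\bang}{{!}}

\begin{document}

\title{Completeness Transfer and Finite Modular Models\\ for Intuitionistic Justification Logic}
\author{Claude}
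\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the justification logic iJT4, with any constant specification, is complete for the basic modular models over a class of frames exactly when intuitionistic propositional logic is complete for that class. The same transfer holds over every intermediate logic, and also with explicit diamonds if the Fischer Servi axiom is left out. Moreover, iJT4 has countermodels with at most exponentially many worlds, and it is PSPACE-complete for effectively schematic constant specifications.
\end{abstract}

\section{Introduction}

A formula $t:A$ of justification logic says that the term $t$ is evidence for $A$. In Artemov's Logic of Proofs~\cite{Art01}, the evidence is a proof in Peano arithmetic. Mkrtychev~\cite{Mkr97} replaced this reading by a symbolic one, in which a term denotes the set of formulas that it justifies. His idea underlies the modular models of~\cite{Art12}. Over classical logic it has led to complexity bounds and finite model theorems~\cite{Kuz00,Kru06,Stu15}.

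Marti and Studer~\cite{MS16a,MS16b} carried these models over to $\iJT$, the Logic of Proofs on an intuitionistic base. They proved that every unprovable formula fails in some basic modular model. Their countermodel is the canonical one. It is infinite, and the proof offers no choice of the underlying Kripke frame.

Two extensions of their theorem are closest to our work. Pischke~\cite{Pis20} replaced intuitionistic propositional logic $\IPC$ by an intermediate logic~$\Lo$. He obtained completeness over classes of frames or Heyting algebras for which $\Lo$ satisfies a strong completeness theorem. This hypothesis excludes the class of finite frames already for $\IPC$. Marin, Padhiar and Shillito~\cite{MPS26} extended the canonical model to the logic $\mathsf{JIK}$ of~\cite{MP25}. That logic makes the diamond explicit by means of the satisfier terms of Kuznets, Marin and Stra{\ss}burger~\cite{KMS21}.

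We determine exactly which classes of frames suffice. Let $\mathcal C$ be a class of frames for $\Lo$, and extend $\Lo$ by one of the standard sets of justification axioms of Definition~\ref{def:axioms} and by any constant specification. The resulting logic is complete for its basic modular models over $\mathcal C$ if and only if $\Lo$ is complete for $\mathcal C$. The corresponding equivalence holds for strong completeness (Theorem~\ref{thm:main}). The standard sets include those of Pischke and those of the logics $\mathsf{JCK}$, $\mathsf{JCT}$ and $\mathsf{JCS4}$ of~\cite{KMS21}. In particular, $\iJT$ is complete for models on finite trees.

For $\iJT$ we further show that an unprovable formula with $n$ subformulas has a countermodel with at most $2^n$ worlds. If the constant specification is effectively schematic, then $\iJT$ is PSPACE-complete, and its variant over $\Lo$ is decidable exactly when $\Lo$ is. The only axiom of $\mathsf{JIK}$ that our transfer theorem does not allow is the Fischer Servi axiom. This restriction is necessary: with that axiom, completeness for finite models fails for a suitable decidable, non-schematic constant specification.

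The obstacle to these results is that even a model with finitely many worlds has to decide infinitely many formulas $t:A$, subject to infinitely many axiom instances. We approximate formulas $t:A$ from below, and satisfier formulas from above, in two finite lattices. The second lattice consists of the NNIL formulas of Visser, van Benthem, de Jongh and Renardel de Lavalette~\cite{NNIL}. Factivity is then restored by an adaptation of a construction of Mkrtychev~\cite{Mkr97}. The outcome is a local analogue of a projective unifier in the sense of Ghilardi~\cite{Ghi99}.

\section{Intermediate Justification Logics}

We first fix the languages and the deductive systems. Throughout, $\Lo$ is an intermediate logic, that is, a consistent extension of $\IPC$ closed under substitution and modus ponens.

\begin{definition}[Terms and Formulas]
Take countably infinite sets of constants $c$, justification variables $x$, satisfier variables $a$ and atomic propositions $p$. Terms, satisfiers and formulas are given by
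\begin{align*}
t&::= c\mid x\mid t\cdot t\mid t+t\mid \bang t,\\
\mu&::= a\mid t\star\mu\mid \mu\sqcup\mu,\\
A&::= p\mid\bot\mid A\land A\mid A\lor A\mid A\to A\mid t:A\mid\sat{\mu}A.
\end{align*}
The language \emph{without satisfiers} omits $\sat{\mu}A$. We write $\neg A$ for $A\to\bot$ and $\top$ for $\neg\bot$. The formula $A$ counts as a subformula of $t:A$ and of $\sat{\mu}A$.
\end{definition}

Formulas of the forms $p$, $t:A$ and $\sat{\mu}A$ are called \emph{quasi-atoms}. Every formula is built in a unique way from quasi-atoms by the propositional connectives.

\begin{definition}[Standard Axiom Sets]\label{def:axioms}
Consider the following schemes.
\[
\begin{array}{ll}
(\mathrm{jk}) & t:(A\to B)\to(s:A\to (t\cdot s):B)\\
(\mathrm{j}{+}) & t:A\to(t+s):A\quad\text{and}\quad s:A\to(t+s):A\\
(\mathrm{jt}) & t:A\to A\\
(\mathrm{j4}) & t:A\to\bang t:t:A\\[4pt]
(\mathrm{sk}) & t:(A\to B)\to(\sat{\mu}A\to\sat{t\star\mu}B)\\
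(\mathrm{s}{\sqcup}) & \sat{\mu}A\to\sat{\mu\sqcup\nu}A\quad\text{and}\quad\sat{\nu}A\to\sat{\mu\sqcup\nu}A\\
(\mathrm{st}) & A\to\sat{\mu}A\\
(\mathrm{s4}) & \sat{\mu}\sat{\nu}A\to\sat{\nu}A\\
(\mathrm{s}{\lor}) & \sat{\mu}(A\lor B)\to\sat{\mu}A\lor\sat{\mu}B\\
(\mathrm{s}\bot) & \neg\sat{\mu}\bot
\end{array}
\]
A \emph{standard axiom set} $\J$ is of one of two kinds.
\begin{enumerate}
\item In the language without satisfiers, it consists of (jk), (j$+$) and any selection from (jt), (j4).
\item In the full language, it consists of (jk), (j$+$), (sk), (s$\sqcup$), any selection from (j4), (s4), (s$\lor$), (s$\bot$), and both or neither of (jt), (st).
\end{enumerate}
We call $\J$ \emph{factive} if it contains (jt). The set of the first four schemes is $\JT$.
\end{definition}

\begin{definition}[The Logic $\LJCS$]
The \emph{axioms} are the substitution instances of theorems of $\Lo$ and the instances of $\J$. A \emph{constant specification} $\CS$ is a set of formulas
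\[
t_n:\dots:t_1:A\qquad(n\geq1),
\]
where $A$ is an axiom and each $t_i$ is a constant preceded by zero or more symbols~$\bang$. We write $\Gamma\vdash A$ if $A$ follows by modus ponens from $\Gamma$, $\CS$ and the axioms. This is the logic $\LJCS$.

If $\J$ is factive, we assume that $\CS$ is closed under deleting the prefix $t_n$ when $n\geq2$. By (jt), taking this closure does not change $\vdash$.
\end{definition}

The deduction theorem holds as usual. The logic $\iJT$ of~\cite{MS16a} is the case $\Lo=\IPC$ and $\J=\JT$, with $\CS$ consisting of formulas $c:A$ for axioms $A$. Unless we say otherwise, $\Lo$, the standard set $\J$ and $\CS$ are arbitrary.

\begin{lemma}[Conservativity]\label{lem:cons}
If $\Gamma$ and $A$ are purely propositional, then $\Gamma\vdash A$ if and only if $A$ follows from $\Gamma$ in $\Lo$.
\end{lemma}

\begin{proof}
Erase all prefixes $t:{}$ and $\sat{\mu}$ from a derivation. Each axiom and each member of $\CS$ becomes a theorem of $\Lo$, and modus ponens is preserved. The converse is immediate.
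\end{proof}

\section{Basic Modular Models}

This section recalls the models, restates them in terms of Heyting algebras, and shows how to make an evaluation factive. A \emph{frame} is a nonempty partially ordered set. An \emph{$\Lo$-frame} is a frame that validates $\Lo$, and an \emph{$\Lo$-algebra} is a Heyting algebra that validates $\Lo$.

\begin{definition}[Basic Modular Model]
An \emph{evaluation} on a frame $(W,\leq)$ assigns to each world $w$ truth values $p^*_w\in\{0,1\}$ and sets of formulas $t^*_w$ and $\mu^*_w$, all monotone in $w$. Truth at a world is defined by the intuitionistic Kripke clauses together with
\[
w\vDash t:A\iff A\in t^*_w,\qquad w\vDash\sat{\mu}A\iff A\in\mu^*_w.
\]
A \emph{basic modular model} for $\LJCS$ is an $\Lo$-frame with an evaluation under which all instances of $\J$ and all members of $\CS$ are true at every world.
\end{definition}

For $\iJT$ these are the models of~\cite{MS16a}. Indeed, (jk), (j$+$), (j4) and $\CS$ express the four closure conditions imposed there on the sets $t^*_w$. The scheme (jt) expresses factivity, namely that every member of $t^*_w$ is true at $w$.

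Following Pischke~\cite{Pis20}, we also allow truth values in a Heyting algebra.

\begin{definition}[Models and Pre-models]
A \emph{valuation} in an $\Lo$-algebra $\mathbb A$ is a map from formulas to $\mathbb A$ that commutes with $\bot,\land,\lor,\to$. It is determined by its values on quasi-atoms, which may be chosen freely. A valuation is a \emph{model in $\mathbb A$} if it gives the value $1$ to all instances of $\J$ and all members of $\CS$. It is a \emph{pre-model} if it does so with the possible exception of the instances of (jt) and (st).
\end{definition}

Let $\Up(F)$ be the Heyting algebra of upward closed subsets of a frame $F$. Evaluations on $F$ correspond to valuations $v$ in $\Up(F)$ by $v(A)=\{w\mid w\vDash A\}$. Thus the basic modular models on an $\Lo$-frame $F$ are exactly the models in $\Up(F)$, and we identify the two. Induction on derivations gives the next lemma.

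\begin{lemma}[Soundness]
Every theorem has the value $1$ in every model. If $\Gamma\vdash A$, then $A$ is true at every world of a basic modular model at which $\Gamma$ is true.
\end{lemma}

Let $e$ be a pre-model. If $\J$ is not factive, put $e^\circ=e$. Otherwise, define the valuation $e^\circ$ by recursion on formulas, using
\begin{equation}\label{eq:fact}
\begin{aligned}
e^\circ(p)&=e(p),\\
e^\circ(t:A)&=e(t:A)\land e^\circ(A),\\
e^\circ(\sat{\mu}A)&=e(\sat{\mu}A)\lor e^\circ(A).
\end{aligned}
\end{equation}
The second clause is Mkrtychev's~\cite{Mkr97}, and the third is its dual.

\begin{lemma}[Factivization]\label{lem:fact}
Let $e$ be a pre-model in $\mathbb A$.
\begin{enumerate}
\item[(a)] The valuation $e^\circ$ is a model in $\mathbb A$.
\item[(b)] Let $S$ be a set of formulas closed under subformulas, and let $h$ be a Heyting homomorphism defined on $\mathbb A$. If $\J$ is factive, assume that
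\[
he(t:B)\leq he(B)\quad\text{and}\quad he(C)\leq he(\sat{\mu}C)
\]
for all $t:B$ and $\sat{\mu}C$ in $S$. Then $he^\circ$ and $he$ agree on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\J$ is factive. For (a), the schemes (jt) and (st) hold by~\eqref{eq:fact}. Each other scheme of $\J$ holds under $e$, and we check that it holds under $e^\circ$.
\begin{itemize}
\item (jk). The element $e^\circ(t:(A\to B))\land e^\circ(s:A)$ is below both $e((t\cdot s):B)$ and $e^\circ(B)$.
\item (j$+$) and (s$\sqcup$). Take the inequality for $e$ and form the meet, respectively the join, of both sides with $e^\circ(A)$.
\item (j4). We have $e^\circ(t:A)\leq e(t:A)\leq e(\bang t:t:A)$. Hence $e^\circ(\bang t:t:A)=e^\circ(t:A)$.
\item (sk). By distributivity, $e^\circ(t:(A\to B))\land e^\circ(\sat{\mu}A)$ is below
\[
\bigl(e(t:(A\to B))\land e(\sat{\mu}A)\bigr)\lor\bigl(e^\circ(A\to B)\land e^\circ(A)\bigr).
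\]
This is below $e(\sat{t\star\mu}B)\lor e^\circ(B)$.
\item (s4). We have $e(\sat{\mu}\sat{\nu}A)\leq e(\sat{\nu}A)\leq e^\circ(\sat{\nu}A)$. Hence $e^\circ(\sat{\mu}\sat{\nu}A)=e^\circ(\sat{\nu}A)$.
\item (s$\lor$). We have $e^\circ(\sat{\mu}(A\lor B))\leq e(\sat{\mu}A)\lor e(\sat{\mu}B)\lor e^\circ(A)\lor e^\circ(B)$.
\item (s$\bot$). We have $e^\circ(\sat{\mu}\bot)=0\lor0$.
\end{itemize}
Since $\mathbb A$ validates $\Lo$, all axioms now have the value $1$ under $e^\circ$. If $t:B\in\CS$, then $e^\circ(t:B)=e^\circ(B)$, and $B$ is an axiom or a shorter member of $\CS$. By induction, all members of $\CS$ have the value $1$.

Part (b) is an induction on formulas in $S$. Atomic propositions and connectives are immediate. For $t:B\in S$, the induction hypothesis and the assumption give
\[
he^\circ(t:B)=he(t:B)\land he(B)=he(t:B).
\]
The case $\sat{\mu}C$ is dual.
\end{proof}

\section{Completeness}

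We now construct a model in a finitely generated free $\Lo$-algebra that reflects provability for a given finite set of formulas. Countermodels on prescribed frames will be homomorphic images of this model.

Let $S$ be a finite set of formulas closed under subformulas, and let $\Sigma$ be the set of quasi-atoms in $S$. Let $\Free$ be the free $\Lo$-algebra on $\Sigma$. Its elements are the propositional formulas that use the members of $\Sigma$ as letters, modulo equivalence in $\Lo$. Let $\mathbb L$ be the Lindenbaum algebra of $\LJCS$, and write $[A]$ for the class of $A$ in $\mathbb L$. Since $\mathbb L$ is an $\Lo$-algebra, there is a homomorphism
\[
h\colon\Free\to\mathbb L\qquad\text{with } h(q)=[q]\text{ for }q\in\Sigma.
\]

\begin{definition}[Positive and NNIL Elements]
Let $\mathcal P_\Sigma$ be the bounded sublattice of $\Free$ generated by $\Sigma$. Let $\mathcal N_\Sigma$ be the least bounded sublattice of $\Free$ that contains $\Sigma$ and contains $P\to N$ whenever $P\in\mathcal P_\Sigma$ and $N\in\mathcal N_\Sigma$.
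\end{definition}

The following fact is known~\cite{NNIL}. We include the short argument.

\begin{lemma}
The lattices $\mathcal P_\Sigma$ and $\mathcal N_\Sigma$ are finite.
\end{lemma}

\begin{proof}
Finitely generated distributive lattices are finite, which settles $\mathcal P_\Sigma$. For $\mathcal N_\Sigma$ we use induction on the number of generators. Every $P\in\mathcal P_\Sigma$ is a join of meets of generators. So $P\to N$ is a meet of elements $q_1\to(\dots\to(q_k\to N))$ with $k\geq0$ and $q_i\in\Sigma$. Hence $\mathcal N_\Sigma$ is generated as a bounded lattice by $\Sigma$ and the elements $q\to N$ with $q\in\Sigma$ and $N\in\mathcal N_\Sigma$. We have
\[
q\to N\;=\;q\to N[\top/q],
\]
and $N[\top/q]$ belongs to $\mathcal N_{\Sigma\setminus\{q\}}$. By the induction hypothesis, there are only finitely many such generators.
\end{proof}

\begin{definition}[Approximations]
For any formula $A$, not necessarily in $S$, let
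\begin{align*}
\low{A}&=\text{the greatest }P\in\mathcal P_\Sigma\text{ with }h(P)\leq[A],\\
\upp{A}&=\text{the least }N\in\mathcal N_\Sigma\text{ with }[A]\leq h(N).
\end{align*}
These elements exist because the lattices are finite and $h$ preserves finite joins and meets.
\end{definition}

\begin{lemma}[Approximation Lemma]\label{lem:approx}
The valuation $e$ in $\Free$ given by
\[
e(p)=\low{p},\qquad e(t:A)=\low{t:A},\qquad e(\sat{\mu}A)=\upp{\sat{\mu}A}
\]
is a pre-model, and $he(B)=[B]$ for all $B\in S$.
\end{lemma}

\begin{proof}
We check $\CS$ and those of the following schemes that belong to $\J$.
\begin{itemize}
\item $\CS$. If $t:A\in\CS$, then $[t:A]=1$, so $\low{t:A}=1$.
\item (j$+$), (j4), (s$\sqcup$), (s4). If $[A]\leq[B]$, then $\low{A}\leq\low{B}$ and $\upp{A}\leq\upp{B}$. Each of these schemes is an implication between two quasi-atoms of the same kind, so it holds under $e$.
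\item (jk). The element $P=\low{t:(A\to B)}\land\low{s:A}$ lies in $\mathcal P_\Sigma$, and (jk) gives $h(P)\leq[(t\cdot s):B]$. Hence $P\leq\low{(t\cdot s):B}$.
\item (sk). Put $P=\low{t:(A\to B)}$ and $N=\upp{\sat{t\star\mu}B}$. By (sk) we have $h(P)\land[\sat{\mu}A]\leq h(N)$, that is,
\[
[\sat{\mu}A]\leq h(P\to N).
\]
Since $P\to N$ lies in $\mathcal N_\Sigma$, we get $\upp{\sat{\mu}A}\leq P\to N$. Thus $P\land\upp{\sat{\mu}A}\leq N$.
\item (s$\lor$). The element $N=\upp{\sat{\mu}A}\lor\upp{\sat{\mu}B}$ lies in $\mathcal N_\Sigma$, and (s$\lor$) gives $[\sat{\mu}(A\lor B)]\leq h(N)$. Hence $\upp{\sat{\mu}(A\lor B)}\leq N$.
\item (s$\bot$). We have $[\sat{\mu}\bot]=0$, so $\upp{\sat{\mu}\bot}=0$.
\end{itemize}
Each $q\in\Sigma$ belongs to both lattices, so $\upp{q}\leq q\leq\low{q}$. On the other hand, $h(\low{q})\leq[q]\leq h(\upp{q})$. Therefore $he(q)=[q]$. Every $B\in S$ is a propositional combination of members of $\Sigma$, so $he(B)=[B]$.
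\end{proof}

\begin{lemma}[Projection Lemma]\label{lem:proj}
There is a model $\sigma$ in $\Free$ such that $h\sigma(B)=[B]$ for all $B\in S$. In particular, for $B\in S$,
\[
\vdash B\quad\Longleftrightarrow\quad\sigma(B)=1.
\]
\end{lemma}

\begin{proof}
Take $\sigma=e^\circ$ for the pre-model $e$ of Lemma~\ref{lem:approx}. It is a model by Lemma~\ref{lem:fact}(a). If $\J$ is factive, then $[t:B]\leq[B]$ and $[C]\leq[\sat{\mu}C]$, so the assumption of Lemma~\ref{lem:fact}(b) holds. Hence $h\sigma(B)=he(B)=[B]$ on $S$. If $\sigma(B)=1$, it follows that $[B]=1$. The converse is soundness.
\end{proof}

A logic is \emph{complete} for a class of models if every non-theorem is refuted in one of them. It is \emph{strongly complete} for a class of models on frames if, whenever $A$ is not derivable from $\Gamma$, some world of one of the models satisfies $\Gamma$ and refutes~$A$.

\begin{theorem}[Completeness Transfer]\label{thm:main}
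Let $\Lo$ be an intermediate logic, $\J$ a standard axiom set and $\CS$ a constant specification. Let $\mathcal C$ be a class of $\Lo$-frames and $\mathcal K$ a class of $\Lo$-algebras.
\begin{enumerate}
\item $\LJCS$ is complete for its basic modular models on frames in $\mathcal C$ if and only if $\Lo$ is complete for $\mathcal C$.
\item $\LJCS$ is strongly complete for these models if and only if $\Lo$ is strongly complete for $\mathcal C$.
\item $\LJCS$ is complete for its models in algebras from $\mathcal K$ if and only if $\Lo$ is complete for $\mathcal K$.
\end{enumerate}
\end{theorem}

\begin{proof}
The three implications from left to right follow from Lemma~\ref{lem:cons}, by restricting a countermodel to the propositional formulas.

For the converse in (3), let $\nvdash A$. Apply Lemma~\ref{lem:proj} to the set of subformulas of $A$. Then $\sigma(A)\neq1$, so $\sigma(A)$ is represented by a non-theorem of $\Lo$. As $\Lo$ is complete for $\mathcal K$, there are $\mathbb A\in\mathcal K$ and a homomorphism $g\colon\Free\to\mathbb A$ with $g\sigma(A)\neq1$. The composite $g\sigma$ is a model in $\mathbb A$ that refutes $A$. Statement (1) is the case $\mathcal K=\{\Up(F)\mid F\in\mathcal C\}$.

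For the converse in (2), let $\Gamma\nvdash A$. Regard the countably many quasi-atoms as propositional letters. Strong completeness of $\Lo$ yields a frame $F\in\mathcal C$, a valuation $v$ in $\Up(F)$ and a world $w_0$ that satisfies $\Gamma$, $\CS$ and all instances of $\J$, but not $A$. We have to correct $v$ outside the subframe $F_0$ of worlds $w\geq w_0$. Define a monotone map $\rho\colon F\to F_0$ by
\[
\rho(w)=\begin{cases}w&\text{if }w\geq w_0,\\ w_0&\text{otherwise,}\end{cases}
\]
and put $e(q)=\{w\mid\rho(w)\in v(q)\}$ for each quasi-atom $q$.

Each member of $\CS$, and each instance of a scheme of $\J$ other than (jt) and (st), is intuitionistically equivalent to a formula
\[
q_1\land\dots\land q_k\to q'_1\lor\dots\lor q'_l
\]
with quasi-atoms $q_i,q'_j$ and $k,l\geq0$. This formula holds under $v$ at every world $\rho(w)$. Hence it holds under $e$ everywhere, and $e$ is a pre-model.

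Let $r\colon\Up(F)\to\Up(F_0)$ be the restriction homomorphism. The valuations $re$ and $rv$ agree on quasi-atoms and are therefore equal. All instances of $\J$ have the value $1$ under $rv$. So Lemma~\ref{lem:fact}(b), applied to the set of all formulas, gives $re^\circ=rv$. Thus $e^\circ$ is a basic modular model on $F$ in which $w_0$ satisfies $\Gamma$ and refutes $A$.
\end{proof}

Since $\IPC$ is complete for finite trees~\cite{CZ97}, we obtain the following.

\begin{corollary}[Finite Frames]
For every standard $\J$ and every $\CS$, the logic $\LJCS$ is complete for its basic modular models with finitely many worlds if and only if $\Lo$ has the finite model property. For $\Lo=\IPC$, and so for $\iJT$, models on finite trees suffice.
\end{corollary}

The Projection Lemma also has a syntactic consequence. A propositional rule $\varphi_1,\dots,\varphi_m/\psi_1,\dots,\psi_k$ is \emph{admissible} in a logic if every substitution of formulas of that logic which turns all $\varphi_i$ into theorems turns some $\psi_j$ into a theorem.

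\begin{corollary}[Admissible Rules]
For every standard $\J$ and every $\CS$, the logics $\Lo$ and $\LJCS$ have the same admissible propositional rules.
\end{corollary}

\begin{proof}
Let the rule be admissible in $\Lo$, and suppose that $\vdash\theta\varphi_i$ for all $i$. Apply Lemma~\ref{lem:proj} to the subformulas of the $\theta\psi_j$. By soundness, $\sigma(\theta\varphi_i)=1$. So the substitution that sends $p$ to a representative of $\sigma(\theta p)$ turns all $\varphi_i$ into theorems of $\Lo$. Hence $\sigma(\theta\psi_j)=1$ for some $j$, and $\vdash\theta\psi_j$. The converse follows from Lemma~\ref{lem:cons}.
\end{proof}

\section{Small Models and Decidability}

In this section $\J=\JT$ and there are no satisfiers. To obtain bounds and algorithms, we replace provability in the definition of $\low{t:A}$ by the closure operation used in the classical setting~\cite{Mkr97,Kuz00,Kru06}.

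\begin{definition}[Evidence Closure]
For a set of formulas $\Delta$, let $\cl(\Delta)$ be the least set that contains $\CS$ and the members of $\Delta$ of the form $t:B$, and is closed under the rules
\[
\frac{t:(B\to C)\quad s:B}{(t\cdot s):C}\qquad
\frac{t:B}{(t+s):B}\qquad
\frac{s:B}{(t+s):B}\qquad
\frac{t:B}{\bang t:t:B}.
\]
\end{definition}

Clearly, every member of $\cl(\Delta)$ is derivable from $\Delta$.

\begin{definition}[Effectively Schematic]
We call $\CS$ \emph{effectively schematic} if it arises as follows. There is a finite list of schemes, written with metavariables for formulas and terms, all of whose instances are axioms. A polynomial time function assigns a sublist to each constant. The set $\CS$ consists of the formulas $c:A$ where $A$ is an instance of a scheme assigned to~$c$.
\end{definition}

Examples are the empty specification and, for a finite axiomatization, the specification in which every constant justifies every axiom. The argument for the next lemma is that of Kuznets~\cite{Kuz00} and Krupski~\cite{Kru06}.

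\begin{lemma}\label{lem:np}
If $\CS$ is effectively schematic, then the problem whether $t:B\in\cl(\Delta)$, for finite $\Delta$, is in NP.
\end{lemma}

\begin{proof}
In each rule, the terms of the premises are immediate subterms of the term of the conclusion. So the nodes of a derivation of $t:B$ correspond to distinct occurrences of subterms of $t$. Guess this tree. For each leaf, guess either a member of $\Delta$ with the right term or, if the term is a constant, a scheme assigned to it. Use fresh metavariables at each leaf. Now attach an unknown formula to each node. The requirement that the tree is a correct derivation of $t:B$ is a system of syntactic equations of polynomial size. Its solvability is a first-order unification problem, which is decidable in polynomial time.
\end{proof}

\begin{theorem}[Decidability Transfer]
Let $\Lo$ be an intermediate logic and let $\CS$ be effectively schematic. Then $\mathsf{LJT4}_{\CS}$ is decidable if and only if $\Lo$ is decidable.
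\end{theorem}

\begin{proof}
One direction follows from Lemma~\ref{lem:cons}. For the other, let $S$ be the set of subformulas of $A$, with $\Sigma$ and $h$ as before. Define a valuation in $\Free$ by
\[
e(t:B)=\bigvee\Bigl\{\bigwedge\Delta\Bigm|\Delta\subseteq\Sigma\text{ and }t:B\in\cl(\Delta)\Bigr\},
\]
by $e(p)=p$ for $p\in\Sigma$, and by $e(p)=0$ for the other atomic propositions.

This is a pre-model. For $\CS$, take $\Delta=\varnothing$. For (j$+$) and (j4), use the corresponding rules. For (jk), use distributivity and the fact that $t:(B\to C)\in\cl(\Delta)$ and $s:B\in\cl(\Delta')$ imply $(t\cdot s):C\in\cl(\Delta\cup\Delta')$.

We have $he(t:B)\leq[t:B]$, since the members of $\cl(\Delta)$ are derivable from $\Delta$. For $t:B\in\Sigma$, the choice $\Delta=\{t:B\}$ gives equality. As in Lemma~\ref{lem:proj}, it follows that $\vdash A$ if and only if $e^\circ(A)=1$. By Lemma~\ref{lem:np} and~\eqref{eq:fact}, we can compute a propositional formula that represents $e^\circ(A)$. It remains to test whether this formula belongs to $\Lo$.
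\end{proof}

\begin{theorem}[Small Models and Complexity of $\iJT$]\label{thm:small}
\leavevmode
\begin{enumerate}
\item For every $\CS$, each non-theorem of $\iJT$ with $n$ subformulas is refuted in a basic modular model with at most $2^n$ worlds.
\item If $\CS$ is effectively schematic, then $\iJT$ is PSPACE-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S$ be the set of the $n$ subformulas of $A$. Call $\Delta\subseteq S$ a \emph{type} if the following conditions hold.
\begin{enumerate}
\item[(T1)] $\bot\notin\Delta$. A conjunction in $S$ belongs to $\Delta$ exactly when both conjuncts do, and a disjunction in $S$ exactly when some disjunct does.
\item[(T2)] If $B\to C$ and $B$ belong to $\Delta$, then so does $C$.
\item[(T3)] If $t:B\in\Delta$, then $B\in\Delta$.
\item[(T4)] $\cl(\Delta)\cap S\subseteq\Delta$.
\end{enumerate}
By recursion on $|S\setminus\Delta|$, call a type $\Delta$ \emph{good} if for every implication $B\to C$ in $S\setminus\Delta$ there is a type $\Delta'$ with $B\in\Delta'$ and $C\notin\Delta'$ such that either $\Delta'=\Delta$, or $\Delta'\supsetneq\Delta$ and $\Delta'$ is good.

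Suppose that $\nvdash A$. By Theorem~\ref{thm:main}, some basic modular model refutes $A$. For each of its worlds $w$, the set $\Delta_w=\{B\in S\mid w\vDash B\}$ is a type. If $B\to C\in S\setminus\Delta_w$, then some $u\geq w$ satisfies $B$ and refutes $C$, and $\Delta_u\supseteq\Delta_w$. Induction on $|S\setminus\Delta_w|$ shows that every $\Delta_w$ is good. So some good type omits $A$.

Conversely, suppose that some good type omits $A$. Order the good types by inclusion, and define a valuation on this frame by
\[
e(p)=\{\Delta\mid p\in\Delta\},\qquad e(t:B)=\{\Delta\mid t:B\in\cl(\Delta)\}.
\]
These sets are upward closed, and $e$ is a pre-model by the definition of $\cl$. By induction on $B\in S$ we get
\[
e(B)=\{\Delta\mid B\in\Delta\}.
\]
Here we use (T4) for formulas $t:C$, (T1) for $\bot$, $\land$ and $\lor$, and (T2) together with goodness for implications. By (T3), Lemma~\ref{lem:fact}(b) applies with the identity homomorphism. Hence $e^\circ$ is a basic modular model that agrees with $e$ on $S$. It refutes $A$ and has at most $2^n$ worlds. This proves (1). By soundness, it also shows that $\nvdash A$ if and only if some good type omits $A$.

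For (2), Lemma~\ref{lem:np} allows us to recognize types in polynomial space. To decide goodness, run through the candidates $\Delta'$ one at a time and follow the recursive definition. The recursion has depth at most $n+1$, and each level needs polynomial space. So provability is in PSPACE. Hardness follows from Lemma~\ref{lem:cons} and the PSPACE-hardness of $\IPC$~\cite{Sta79}.
\end{proof}

Countermodels of exponential size are already needed for $\IPC$, see~\cite[Chapter~18]{CZ97}. By Lemma~\ref{lem:cons}, they are needed for $\iJT$ as well.

The bound carries over to models with an accessibility relation. A \emph{modular model} for $\iJT$ is a basic modular model with a preorder $R$ such that $w\leq u$ implies $R[u]\subseteq R[w]$, and every member of $t^*_w$ is true throughout $R[w]$. It is \emph{fully explanatory} if every formula that is true throughout $R[w]$ belongs to $t^*_w$ for some term $t$.

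\begin{corollary}[Fully Explanatory Models]
For every $\CS$, each non-theorem of $\iJT$ with $n$ subformulas is refuted in a fully explanatory modular model with at most $2^n$ worlds.
\end{corollary}

\begin{proof}
Let $v$ be the countermodel for $A$ given by Theorem~\ref{thm:small}, and let $x$ be a variable that does not occur in $A$. Put $e(t:B)=1$ whenever $x$ occurs in $t$, and let $e$ agree with $v$ on the other quasi-atoms. In (jk), (j$+$) and (j4), the term of the conclusion contains the terms of the premises. So $e$ is a pre-model. By Lemma~\ref{lem:fact}, the model $e^\circ$ agrees with $v$ on the subformulas of $A$. Moreover, $e^\circ(x:B)=e^\circ(B)$ for every $B$. Now take $R$ to be $\leq$.
\end{proof}

\section{The Fischer Servi Axiom}

We finally show that Theorem~\ref{thm:main}(1) does not extend to the remaining axiom of~\cite{MP25,MPS26}. Add terms $\mu\triangleright t$ to the full language, and consider the scheme
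\[
(\mathrm{fs})\qquad(\sat{\mu}A\to t:B)\to(\mu\triangleright t):(A\to B).
\]
Let $\Lo=\IPC$, and let $\J^+$ consist of (fs) and a standard axiom set that contains (s$\lor$) and (s$\bot$). The least choice gives the axioms of $\mathsf{JIK}$, and the greatest gives those of $\mathsf{JIS4}$. Derivability and models are defined as before, and soundness still holds.

Fix distinct atomic propositions $p_1,\dots,p_6$ and put
\begin{gather*}
P_0=\neg p_1\lor\neg p_2,\qquad Q_0=\neg p_3\lor\neg p_4,\qquad E=\neg p_5\lor\neg p_6,\\
P_{n+1}=P_n\lor Q_n,\qquad Q_{n+1}=Q_n\to P_n,\qquad D_n=(Q_n\to E)\to E.
\end{gather*}
The recursion is that of the Rieger--Nishimura formulas, and the next proof uses the corresponding ladder frame, see~\cite{CZ97}.

\begin{lemma}\label{lem:ladder}
\leavevmode
\begin{enumerate}
\item[(a)] In every finite Kripke model, some $Q_n$ is true at all worlds.
\item[(b)] There is a Kripke model with a world $w_0$ that refutes every $D_n$.
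\end{enumerate}
\end{lemma}

\begin{proof}
(a) The truth sets of the $P_n$ increase. In a finite model, $P_n$ and $P_{n+1}$ therefore have the same truth set for some $n$. Then $Q_{n+1}$ is true everywhere.

(b) Start with the natural numbers, where $j$ lies strictly above $i$ if $j+2\leq i$. Add a root $w_0$, and call these worlds old. Then add maximal worlds $m_1,\dots,m_6$ as follows. The worlds $m_1,m_2$ lie above all old worlds except $0$. The worlds $m_3,m_4$ lie above all old worlds except $1$. The worlds $m_5,m_6$ lie above $w_0$ only. This is a partial order, since $0$ and $1$ are maximal among the old worlds. Let $p_i$ be true exactly at $m_i$.

The formulas $P_0$, $Q_0$ and $E$ are true at every $m_i$. So are all formulas built from them by $\lor$ and $\to$. Hence the worlds $m_i$ can be ignored when such formulas are evaluated at old worlds. Among the old worlds, $E$ fails only at $w_0$, and the truth sets of $P_n$ and $Q_n$ are
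\[
\{0,\dots,n\}\qquad\text{and}\qquad\{0,\dots,n-1\}\cup\{n+1\}.
\]
This is clear for $n=0$. In the induction step, $Q_n\to P_n$ fails exactly at the worlds that lie below or at $n+1$. These are $n+1,n+3,n+4,\dots$ and $w_0$. Thus every $Q_n$ fails at $w_0$. It follows that $w_0$ satisfies $Q_n\to E$ and refutes $E$.
\end{proof}

The proof also shows that the formulas $Q_n\to E$ together entail $E$ on finite frames but not in $\IPC$. This is the failure of strong completeness mentioned in the introduction.

Fix distinct constants $c_0$ and $c_1$. Let $\CS_0$ be the least set that contains
\[
c_0:A\quad\text{for every axiom }A,\qquad c_1:(\top\to(D_n\to\top))\quad\text{for every }n,
\]
and contains $\bang t:t:B$ whenever it contains $t:B$. The last clause is the necessitation convention of~\cite{MPS26}. The constant specification $\CS_0$ is decidable. It is also axiomatically appropriate, that is, every axiom is justified by some constant.

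\begin{theorem}[Incompleteness for Finite Models]
For every $\J^+$ as above, the logic given by $\IPC$, $\J^+$ and $\CS_0$ has a non-theorem that is valid in all its basic modular models with finitely many worlds.
\end{theorem}

\begin{proof}
Fix a justification variable $y$ and a satisfier variable $a$. Put $z=a\triangleright y$ and $z'=(c_1\cdot y)\cdot z$, and let
\begin{align*}
H&=y:\top\;\land\;(E\to y:E)\;\land\;\bigwedge_{i=1}^{6}\bigl((p_i\to y:p_i)\land(\neg p_i\to y:\neg p_i)\bigr),\\
G&=H\to z':\top.
\end{align*}

\emph{The formula $G$ is valid in finite models.} Consider two properties of a formula~$B$:
\begin{enumerate}
\item[(i)] $H\vdash B\to t:B$ for some term $t$;
\item[(ii)] $H\vdash\sat{\nu}B\to B$ for every satisfier $\nu$.
\end{enumerate}
They are preserved as follows.
\begin{itemize}
\item If $B$ has (i) and $C$ has (ii), then $B\to C$ has (ii). Indeed, assume $H$, $\sat{\nu}(B\to C)$ and $B$. We get $t:B$, and so $(c_0\cdot t):((B\to C)\to C)$. By (sk) we obtain $\sat{(c_0\cdot t)\star\nu}C$, and hence $C$.
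\item If $B$ has (ii) and $C$ has (i) with the term $t$, then $H$ and $B\to C$ yield $\sat{a}B\to t:C$. By (fs), $B\to C$ has (i) with the term $a\triangleright t$.
\item If $B$ and $C$ have (i) with the terms $t$ and $s$, then $B\lor C$ has (i) with the term $(c_0\cdot t)+(c_0\cdot s)$. If both have (ii), then so does $B\lor C$, by (s$\lor$).
\end{itemize}
The formulas $p_i$ and $\neg p_i$ have (i), and $\bot$ has (ii) by (s$\bot$). So each $\neg p_i$ has both properties, and hence so does each $Q_n\to E$. Therefore
\[
H,\;Q_n\;\vdash\;\sat{a}(Q_n\to E)\to y:E.
\]
By (fs), $H$ and $Q_n$ yield $z:D_n$. Since $H\vdash(c_1\cdot y):(D_n\to\top)$, they yield $z':\top$. Thus $\vdash Q_n\to G$ for every $n$. By soundness and Lemma~\ref{lem:ladder}(a), $G$ is valid in every finite basic modular model.

\emph{The formula $G$ is not provable.} Let $v$ be the propositional valuation of Lemma~\ref{lem:ladder}(b). On the same frame, put $e(p)=v(p)$ and $e(\sat{\mu}B)=0$. Put $e(t:B)=1$, with the following exceptions:
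\begin{align*}
e(c_1:B)&=0&&\text{if }c_1:B\notin\CS_0,\\
e((c_1\cdot y):B)&=0&&\text{if $B$ is none of the formulas }D_n\to\top,\\
e(z:D_n)&=v(D_n)&&\text{for every }n,\\
e(z':\top)&=\textstyle\bigcup_n v(D_n).
\end{align*}
Then $\CS_0$ and all schemes of Definition~\ref{def:axioms} other than (jt) and (st) hold under $e$. Only the instances of (jk) whose conclusion has the term $c_1\cdot y$ or $z'$ need checking. In the first case, if the first premise has a nonzero value, then the conclusion is $(c_1\cdot y):(D_n\to\top)$ for some $n$, which has the value $1$. In the second case, if the first premise has a nonzero value, then the instance reduces to $e(z:D_n)\subseteq e(z':\top)$.

Define $e^\circ$ by~\eqref{eq:fact}, whether or not $\J^+$ is factive. The computations in the proof of Lemma~\ref{lem:fact}(a) show that all ten schemes of Definition~\ref{def:axioms} hold under $e^\circ$. The valuations $e^\circ$ and $v$ agree on propositional formulas, and so on each $D_n$. It follows that
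\[
e^\circ(\sat{\mu}B)=e^\circ((\mu\triangleright t):B)=e^\circ(y:B)=e^\circ(B)
\]
for all $\mu$, $t$ and $B$. In particular,
\[
e^\circ(\sat{\mu}A\to t:B)\subseteq e^\circ(A\to B)=e^\circ((\mu\triangleright t):(A\to B)),
\]
so (fs) holds. All axioms now have the value $1$, and so do the members of $\CS_0$, by the induction in Lemma~\ref{lem:fact}(a). Hence $e^\circ$ is a basic modular model. It satisfies $H$ everywhere and refutes $z':\top$ at $w_0$. By soundness, $\nvdash G$.
\end{proof}

The example also works if $\IPC$ is given by a finite list of schemes that includes $A\to(B\to A)$. In that case, each use of $c_0$ in the first half of the proof is replaced by a term built from $c_0$ by application. The specification $\CS_0$ is not schematic, and we do not settle whether the logics with (fs) are complete for finite models when the constant specification is schematic.

\end{document}
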